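\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemmaA}{Lemma A.1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{\bf Forward Orthogonal Deviations GMM and Large Sample Bias: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized method of moments (GMM) estimators of dynamic panel data regressions can be biased in long panels. A theorem of R.~F.~Phillips bounds the bias, in terms of the largest number of instruments used in a period, when fixed effects are removed by forward orthogonal deviations (FOD). This paper gives a short proof of that theorem in its full generality. In the expression for the bias, the transformed regressor of each period can be replaced by a multiple of one and the same vector, the regressor's total over the sample. A single trace inequality then bounds every term. The same argument shows that the logarithmic factor in the bound can be dropped when the instrument sets are nested, but not in general.
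\end{abstract}

\section{Introduction}

\citet{Alvarez2003} studied a first-order autoregressive (AR(1)) panel data model with $n$ units and $T$ periods. They removed the fixed effects with forward orthogonal deviations (FOD) and applied the generalized method of moments (GMM), using every available lag as an instrument. They found that the limit distribution of this FOD GMM estimator is off center when $T/n$ has a positive limit. Conventional confidence intervals then have the wrong coverage, so it is useful to know how the bias depends on the number of instruments.

The choice of instruments in dynamic panels is examined by \citet{Bun2006}, \citet{Okui2009}, \citet{Hsiao2017}, and \citet{Chernozhukov2024}, among others. The work closest to this paper is \citet{Phillips2024} and its journal version, \citet{Phillips2026}. Phillips allows general predetermined regressors, heteroskedastic errors, and any valid instruments. He proves that if no period uses more than $q_T^*$ instruments, the bias term of the normalized estimator is at most of order $q_T^*\ln T/\sqrt{nT}$. This is the content of Theorem~1 in the 2024 version, where the units are independent and identically distributed (i.i.d.), and of Theorem~3 in the 2026 version, where they need only be independent.

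This paper provides a simpler proof, which covers both statements. The proof in \citet{Phillips2024} expands the bias over the dates of the regressor and the dates of the error, and it evaluates the current-error and future-error terms separately. Both are reduced to a representative unit, whose expected leverage is found in a lemma. The future-error terms also require several cases to be distinguished and a triangular array of covariances to be summed in a different order.\footnote{This comparison is with the proof in the July 2024 version. I rely on the journal version only for the statements of its results and have not examined its appendix.}

None of those steps is needed here. Apart from a term known at date $t$, which contributes nothing to the bias, the transformed regressor for period $t$ is a multiple of the regressor's total over all $T$ periods. The total does not depend on $t$, and its conditional covariance with an error of any date is exactly the quantity that Phillips assumes to be bounded. One inequality therefore handles current and future errors alike.

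Several ingredients are borrowed. Writing the mean of a bilinear form as the expected trace of a projection matrix times a conditional covariance matrix is a standard device, which \citet{Alvarez2003} use for the AR(1) model. Correlation between the error and the time total of the regressor is the familiar source of the within-group bias in \citet{Nickell1981}. The closing harmonic sum, and the bound itself, are due to Phillips. What this paper adds is the reduction of the FOD bias to the time total.

That reduction also shows when the factor $\ln T$ is needed. A second result, which the main proof does not use, records the answer for nested instrument sets and gives an example in which the factor is unavoidable.

\section{FOD GMM}

\subsection{The regression and its estimator}

Consider
\begin{equation*}
y_{i,t}=\bm{x}_{i,t}'\bm{\beta}+\eta_i+v_{i,t}\qquad(t=1,\ldots,T,\ i=1,\ldots,n),
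\end{equation*}
where $\eta_i$ is a fixed effect and $v_{i,t}$ is an error. The $K$ regressors in $\bm{x}_{i,t}:=(x_{i,t,1},\ldots,x_{i,t,K})'$ may include lags of the dependent variable.

For scalars, vectors, or matrices $a_1,\ldots,a_T$, the FOD transformation \citep{Arellano1995} is defined, for $t=1,\ldots,T-1$, by
\begin{equation*}
\ddot a_t:=c_t(a_t-\overline a_t),\qquad
\overline a_t:=\frac{a_{t+1}+\cdots+a_T}{T-t},\qquad
c_t:=\sqrt{\frac{T-t}{T-t+1}}.
\end{equation*}
Let $\bm{z}_{i,t}$ be the $q_t\times1$ vector of instruments for unit $i$ in period $t$, and put $q_T^*:=\max_{1\le t\le T-1}q_t$. Stack $y_{i,t}$, $v_{i,t}$, $\bm{x}_{i,t}'$, and $\bm{z}_{i,t}'$ over $i$ to form $\bm{y}_t$, $\bm{v}_t$, $\bm{X}_t$, and $\bm{Z}_t$. With $\bm{P}_t:=\bm{Z}_t(\bm{Z}_t'\bm{Z}_t)^{-1}\bm{Z}_t'$, the FOD GMM estimator is
\begin{equation*}
\widehat{\bm{\beta}}:=\left(\sum_{t=1}^{T-1}\ddot{\bm{X}}_t'\bm{P}_t\ddot{\bm{X}}_t\right)^{-1}\sum_{t=1}^{T-1}\ddot{\bm{X}}_t'\bm{P}_t\ddot{\bm{y}}_t .
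\end{equation*}
Thus $\sqrt{nT}(\widehat{\bm{\beta}}-\bm{\beta})=\bm{A}_{n,T}^{-1}\bm{b}_{n,T}$, where
\begin{equation*}
\bm{A}_{n,T}:=\frac1{nT}\sum_{t=1}^{T-1}\ddot{\bm{X}}_t'\bm{P}_t\ddot{\bm{X}}_t
\qquad\text{and}\qquad
\bm{b}_{n,T}:=\frac1{\sqrt{nT}}\sum_{t=1}^{T-1}\ddot{\bm{X}}_t'\bm{P}_t\ddot{\bm{v}}_t .
\end{equation*}
As in \citet{Phillips2024}, the bias term is $\bm{\theta}_{n,T}:=\bm{A}_{n,T}^{-1}E(\bm{b}_{n,T})$, and absence of asymptotic bias means $\bm{\theta}_{n,T}\pto\bm{0}$. The $k$th entry of $\bm{b}_{n,T}$ is written $b_{n,T,k}$.

\subsection{When the bias vanishes}

Let $\bm{w}_{i,t}$ collect the regressors and instruments of unit $i$ for periods $1$ through $t$. Put $\bm{u}_i:=(\bm{w}_{i,T}',v_{i,1},\ldots,v_{i,T},\eta_i)'$ and $\gamma_{i,k,t,s}:=\cov(v_{i,t},x_{i,t+s,k}\mid\bm{w}_{i,t})$. Throughout, the regressors, the errors, and the products of a regressor and an error are understood to have finite means.\footnote{This is implicit in \citet{Phillips2024}. It follows from the finite second moments assumed in \citet{Phillips2026}.} The conditions are:
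\begin{itemize}
\item[A1:] $\bm{u}_1,\ldots,\bm{u}_n$ are independent;
\item[A2:] each $\bm{Z}_t$ has rank $q_t$ with probability one (wp1);
\item[A3:] $E(v_{i,t}\mid\bm{w}_{i,t})=0$ for all $i$ and $t$;
\item[A4:] $\bm{A}_{n,T}\pto\bm{A}$, a positive definite matrix; and
\item[A5:] there is a finite $M$ such that $\left|\sum_{s=1}^S\gamma_{i,k,t,s}\right|\le M$ wp1 for all $i$, $k$, $t$, and $S\ge1$.
\end{itemize}
These are the conditions of \citet{Phillips2024}, except that A1 omits identical distributions, as does Theorem~3 of \citet{Phillips2026}. Limits may be taken along any sequence of pairs $(n,T)$ for which the conditions hold. In particular, one of the two indices may stay fixed.

\begin{theorem}[Phillips]\label{main}
Let $T\ge2$. Under A1, A2, A3, and A5,
\begin{equation}\label{bound}
\left|E(b_{n,T,k})\right|\le 2M\,\frac{q_T^*\ln T}{\sqrt{nT}}\qquad(k=1,\ldots,K).
\end{equation}
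If A4 also holds, then $\bm{\theta}_{n,T}=O_p(q_T^*\ln T/\sqrt{nT})$. If, in addition, $q_T^*=O(T^\alpha)$, then $\bm{\theta}_{n,T}\pto\bm{0}$ as $T^{2\alpha}(\ln T)^2/(nT)\to0$.
\end{theorem}

The proof is in the appendix. The last assertion contains Theorem~1 of \citet{Phillips2024}, and the one before it contains Theorem~3 of \citet{Phillips2026}.

For $\alpha<1/2$, the bias vanishes whenever $nT\to\infty$, which is the case Phillips emphasizes. A little more can be read from (\ref{bound}). Assumption A2 forces $n\ge q_T^*$, so the right-hand side is at most $2M(q_T^*/T)^{1/2}\ln T$. Under A1 through A5, therefore, the bias vanishes as $T\to\infty$ for every $\alpha<1$, with no further restriction on $T/n$.

\subsection{When the logarithm is needed}

\citet[Theorem 2]{Phillips2026} removes the factor $\ln T$ by restricting the data. He assumes that the $\gamma_{i,k,t,s}$s are nonrandom, do not depend on $i$ or $t$, and are absolutely summable over $s$. This limits the heteroskedasticity that can be present. The factor can instead be removed by restricting the instruments. Call the instrument sets \emph{nested} if, wp1, the column space of $\bm{Z}_{t-1}$ is contained in that of $\bm{Z}_t$ for $t=2,\ldots,T-1$. Using all available lags is the leading example.

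\begin{theorem}\label{log}
\textup{(a)} Let $T\ge2$, and assume A1, A2, A3, and A5. If the instrument sets are nested, then $|E(b_{n,T,k})|\le Mq_T^*/\sqrt{nT}$ for $k=1,\ldots,K$.

\textup{(b)} There is a model with $K=1$ and i.i.d.\ units, and a sequence of pairs $(n,T)$ with $T\to\infty$ and $T/n\to0$, for which A1 through A5 hold, $q_T^*\ln T/\sqrt{nT}\to1$, and $\theta_{n,T}\pto-1/2$.
\end{theorem}

Suppose A1 through A5 hold and all available lags are used, so that $q_T^*=O(T)$. Theorem~\ref{main} then asks for $T(\ln T)^2/n\to0$. Part (a) shows that $T/n\to0$ is enough, which is the condition \citet{Alvarez2003} obtained for the homoskedastic AR(1) model. Part (b) shows that, for unrestricted instruments, $\ln T$ in Theorem~\ref{main} cannot be replaced by a factor of smaller order.

\section{Conclusion}

The mean of $\bm{b}_{n,T}$ is determined by the instrument projections and by the conditional covariances between the errors and the time totals of the regressors. Once it is written that way, Phillips's bound follows from one trace inequality and a harmonic sum. When the instrument sets are nested, the sum over periods telescopes and the logarithm disappears.

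\section*{Appendix: Proofs}

Fix $k$. Write $\bm{x}_t$ for the $k$th column of $\bm{X}_t$, and define the time total
\begin{equation*}
\bm{h}:=\bm{x}_1+\cdots+\bm{x}_T .
\end{equation*}
Let $\F_t$ be the $\sigma$-field generated by $\bm{w}_{1,t},\ldots,\bm{w}_{n,t}$. These $\sigma$-fields increase with $t$, and $\bm{x}_t$ and $\bm{P}_t$ are $\F_t$-measurable. The entries of an orthogonal projection matrix lie in $[-1,1]$, so the bilinear forms below have finite means.

\begin{lemmaA}
Assume A1, A3, and A5, and let $1\le r\le T$. Then $E(\bm{v}_r\mid\F_r)=\bm{0}$, and
$|E(\bm{h}'\bm{P}\bm{v}_r)|\le Mq$
for every $\F_r$-measurable orthogonal projection matrix $\bm{P}$ of rank $q$.
\end{lemmaA}

\noindent\emph{Proof}: By A1, the $\bm{u}_i$s remain independent given $\F_r$, and each has the same distribution given $\F_r$ as given $\bm{w}_{i,r}$. Hence A3 yields $E(\bm{v}_r\mid\F_r)=\bm{0}$, and the conditional covariance matrix $\bm{D}_r:=E(\bm{v}_r\bm{h}'\mid\F_r)$ is diagonal. Regressors dated $r$ or earlier belong to $\bm{w}_{i,r}$, so its $i$th diagonal entry is
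\begin{equation*}
\cov(v_{i,r},h_i\mid\bm{w}_{i,r})=\sum_{s=1}^{T-r}\gamma_{i,k,r,s},
\end{equation*}
which lies in $[-M,M]$ by A5. (The sum is empty if $r=T$.) Conditioning on $\F_r$ gives
\begin{equation}\label{trace}
E(\bm{h}'\bm{P}\bm{v}_r)=E\left[\tr(\bm{P}\bm{D}_r)\right].
\end{equation}
The diagonal entries of $\bm{P}$ are nonnegative and sum to $q$, so $|\tr(\bm{P}\bm{D}_r)|\le Mq$. \qed

\subsection*{Theorem \ref{main} proof}

Substituting $(T-t)\overline{\bm{x}}_t=\bm{h}-(\bm{x}_1+\cdots+\bm{x}_t)$ gives
\begin{equation*}
c_t^2(\bm{x}_t-\overline{\bm{x}}_t)=\frac{\bm{g}_t-\bm{h}}{T-t+1},
\qquad\text{where }\bm{g}_t:=(T-t)\bm{x}_t+\bm{x}_1+\cdots+\bm{x}_t .
\end{equation*}
For every $r\ge t$, both $\bm{g}_t$ and $\bm{P}_t$ are $\F_r$-measurable. Lemma A.1 and A2 therefore give $E(\bm{g}_t'\bm{P}_t\bm{v}_r)=0$ and $|E(\bm{h}'\bm{P}_t\bm{v}_r)|\le Mq_t$. Both statements also hold with $\bm{v}_r$ replaced by the average $\overline{\bm{v}}_t$. By the first,
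\begin{equation}\label{key}
\sqrt{nT}\,E(b_{n,T,k})=-\sum_{t=1}^{T-1}\frac{E\left[\bm{h}'\bm{P}_t(\bm{v}_t-\overline{\bm{v}}_t)\right]}{T-t+1}.
\end{equation}
By the second, each numerator is at most $2Mq_T^*$ in absolute value. Since $1/2+\cdots+1/T\le\ln T$, this proves (\ref{bound}).

Under A4, $\bm{A}_{n,T}^{-1}$ exists with probability tending to one and is $O_p(1)$, so $\bm{\theta}_{n,T}=O_p(q_T^*\ln T/\sqrt{nT})$. Inserting $q_T^*=O(T^\alpha)$ gives the last assertion. \qed

\subsection*{Theorem \ref{log} proof}

\emph{Part (a).} Put $\bm{P}_0:=\bm{0}$, $q_0:=0$, and $\overline{\bm{v}}_0:=(\bm{v}_1+\cdots+\bm{v}_T)/T$. By nesting, $\bm{Q}_j:=\bm{P}_j-\bm{P}_{j-1}$ is an $\F_j$-measurable orthogonal projection matrix of rank $q_j-q_{j-1}$. The usual updating formula for a mean is $(\bm{v}_t-\overline{\bm{v}}_t)/(T-t+1)=\overline{\bm{v}}_{t-1}-\overline{\bm{v}}_t$. Insert this and $\bm{P}_t=\bm{Q}_1+\cdots+\bm{Q}_t$ into (\ref{key}). The sum over $t=j,\ldots,T-1$ telescopes, and $\overline{\bm{v}}_{T-1}=\bm{v}_T$, so
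\begin{equation*}
\sqrt{nT}\,E(b_{n,T,k})=-\sum_{j=1}^{T-1}E\left[\bm{h}'\bm{Q}_j(\overline{\bm{v}}_{j-1}-\bm{v}_T)\right].
\end{equation*}
The terms in $\bm{v}_T$ vanish by (\ref{trace}), because $\bm{D}_T=\bm{0}$. The vector $\overline{\bm{v}}_{j-1}$ is the average of $\bm{v}_j,\ldots,\bm{v}_T$, so Lemma A.1 bounds the absolute value of the $j$th summand by $M(q_j-q_{j-1})$. These bounds add up to $Mq_{T-1}=Mq_T^*$.

\medskip
\noindent\emph{Part (b).} Let the $e_{i,t}$s and $v_{i,t}$s ($t\ge0$) be mutually independent standard normal variables, let $\eta_i=0$, and set
\begin{equation*}
x_{i,t}:=e_{i,t}+(-1)^{t-1}v_{i,t-1},\qquad
\bm{z}_{i,t}:=\begin{cases}e_{i,t}&(t\text{ odd}),\\ (e_{i,1},\ldots,e_{i,t})'&(t\text{ even}).\end{cases}
\end{equation*}
Take $n:=\lceil T(\ln T)^2\rceil$ with $T\ge3$, and let $T\to\infty$. Then $n\ge T$, $T/n\to0$, and $q_T^*\ln T/\sqrt{nT}\to1$. Assumptions A1 through A3 hold by construction. Assumption A5 holds with $M=1$, because $\gamma_{i,1,t,1}=(-1)^t$ and $\gamma_{i,1,t,s}=0$ for $s\ge2$.

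To check A4, let $\bm{e}_t$ stack the $e_{i,t}$s and write $\ddot{\bm{x}}_t=c_t\bm{e}_t+\bm{\xi}_t$, where $\bm{\xi}_t:=c_t[(-1)^{t-1}\bm{v}_{t-1}-\overline{\bm{x}}_t]$. Since $\bm{P}_t\bm{e}_t=\bm{e}_t$,
\begin{equation*}
A_{n,T}=\frac1{nT}\sum_{t=1}^{T-1}\|c_t\bm{e}_t+\bm{P}_t\bm{\xi}_t\|^2 .
\end{equation*}
The vector $\bm{\xi}_t$ is independent of $\bm{Z}_t$, and its entries are i.i.d.\ with mean zero and variance at most $3$. Hence $E\|\bm{P}_t\bm{\xi}_t\|^2\le3q_t$, and $(nT)^{-1}\sum_t\|\bm{P}_t\bm{\xi}_t\|^2$ has mean at most $3T/n\to0$. Also, $(nT)^{-1}\sum_t\|c_t\bm{e}_t\|^2$ has mean $T^{-1}\sum_tc_t^2\to1$ and variance at most $2/(nT)$. The triangle inequality, applied to the vectors stacked over $t$, gives $A_{n,T}\pto1$.

In this model $\bm{D}_r=(-1)^r\bm{I}_n$ for $r<T$, and $\bm{D}_T=\bm{0}$. By (\ref{trace}), $E(\bm{h}'\bm{P}_t\bm{v}_t)=(-1)^tq_t$ and, because the signs alternate, $|E(\bm{h}'\bm{P}_t\overline{\bm{v}}_t)|\le q_t/(T-t)$. In absolute value, the terms in $\overline{\bm{v}}_t$ thus contribute at most $T\sum_t[(T-t)(T-t+1)]^{-1}\le T$ to (\ref{key}), and the terms in $\bm{v}_t$ with $t$ odd contribute at most $\ln T$. Consequently,
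\begin{equation*}
\sqrt{nT}\,E(b_{n,T})=-\sum_{\substack{1\le t\le T-1\\ t\text{ even}}}\frac{t}{T-t+1}+O(T)=-\frac{T\ln T}{2}+O(T),
\end{equation*}
where the second equality uses $t/(T-t+1)=(T+1)/(T-t+1)-1$. Because $\sqrt{nT}/(T\ln T)\to1$ and $A_{n,T}\pto1$, it follows that $\theta_{n,T}\pto-1/2$. \qed

\begin{thebibliography}{9}

\bibitem[Alvarez and Arellano(2003)]{Alvarez2003}
Alvarez, J., and M. Arellano (2003). The time series and cross-section asymptotics of dynamic panel data estimators. \emph{Econometrica} 71, 1121--1159.

\bibitem[Arellano and Bover(1995)]{Arellano1995}
Arellano, M., and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. \emph{Journal of Econometrics} 68, 29--51.

\bibitem[Bun and Kiviet(2006)]{Bun2006}
Bun, M. J. G., and J. F. Kiviet (2006). The effects of dynamic feedbacks on LS and MM estimator accuracy in panel data models. \emph{Journal of Econometrics} 132, 409--444.

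\bibitem[Chernozhukov et~al.(2024)]{Chernozhukov2024}
Chernozhukov, V., I. Fern\'andez-Val, C. Huang, and W. Wang (2024). Arellano-Bond LASSO estimator for dynamic linear panel models. arXiv:2402.00584.

\bibitem[Hsiao and Zhou(2017)]{Hsiao2017}
Hsiao, C., and Q. Zhou (2017). First difference or forward demeaning: Implications for the method of moments estimators. \emph{Econometric Reviews} 36, 883--897.

\bibitem[Nickell(1981)]{Nickell1981}
Nickell, S. (1981). Biases in dynamic models with fixed effects. \emph{Econometrica} 49, 1417--1426.

\bibitem[Okui(2009)]{Okui2009}
Okui, R. (2009). The optimal choice of moments in dynamic panel data models. \emph{Journal of Econometrics} 151, 1--16.

\bibitem[Phillips(2024)]{Phillips2024}
Phillips, R. F. (2024). Forward orthogonal deviations GMM and the absence of large sample bias. arXiv:2212.14075, version of July 2024 (first posted December 2022).

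\bibitem[Phillips(2026)]{Phillips2026}
Phillips, R. F. (2026). Forward orthogonal deviations GMM and the absence of large sample bias. \emph{Econometric Theory}, published online, doi:10.1017/S0266466626100711.

\end{thebibliography}

\end{document}
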